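# An elementary proof of the variational principle in reflexive spaces with Kadec-Klee norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabian and Revalski characterized the reflexive Banach spaces with Kadec-Klee norm by a variational principle: adding a generic parabola $c\|\cdot-u\|^2$ to a function that is Lipschitz, or proper, lower semicontinuous and bounded below, gives a well-posed minimization problem. We give a short self-contained proof of their theorem, with all its equivalences. It uses no renorming and no differentiability theorem. Lau's theorem on nearest points, on which the original proof rests, comes out as a special case. In the converse direction, the Bishop-Phelps theorem replaces James' theorem.

*Mathematics Subject Classification:* 46B20, 49J52.

## 1. Introduction and main result

In 1963, Stečkin [S] showed that most points of a uniformly convex Banach space, in the sense of Baire category, have a nearest point in a given nonempty closed set. In 1978, Lau [L] extended this to reflexive spaces with Kadec-Klee norm, and in 1980 Konjagin [K] showed that it holds in no other Banach space. The proofs of Lau's theorem that we know go through differentiability. The standard one, due to Borwein and Fitzpatrick [BF] and surveyed in [BG], obtains Fréchet subgradients of the distance function from the Borwein-Preiss principle [BPr], applied in a Fréchet smooth renorming of the space. Fabian and Revalski [FR] passed from sets to functions. They proved the theorem below by applying Lau's result to an epigraph, under a specially built norm on $X\times\mathbb R$.

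In this note we prove their theorem directly. The idea is to add up the directions that lead to almost minimizers. If ill-posedness persists on an open set, this produces a separated sequence for which Jensen's inequality for $\|\cdot\|^2$ is an equality up to a bounded error. A reflexive space with Kadec-Klee norm contains no such sequence.

**Theorem 1** ([FR]). *Let $(X,\|\cdot\|)$ be a real Banach space. The five conditions below are equivalent.*

*(i) $X$ is reflexive and $\|\cdot\|$ is Kadec-Klee.*

*(ii) Whenever $f:X\to\mathbb R$ is Lipschitz, one can find a residual set $\Omega\subset X$ and residual sets $R_u\subset(0,+\infty)$, $u\in\Omega$, such that minimizing $f+c\|\cdot-u\|^2$ is well-posed for all $u\in\Omega$ and $c\in R_u$.*

*(ii') Whenever $f:X\to(-\infty,+\infty]$ is proper, lower semicontinuous and bounded below, one can find a residual set $\Omega\subset X$, numbers $a_u\in(0,+\infty]$ and residual sets $R_u\subset(0,a_u)$, $u\in\Omega$, such that minimizing $f+c\|\cdot-u\|^2$ is well-posed for all $u\in\Omega$ and $c\in R_u$.*

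*(iii) Whenever $f$ is as in (ii), the points $u$ for which $f+\|\cdot-u\|^2$ has a minimizer are dense in $X$.*

*(iii') Whenever $f$ is as in (ii'), the points $u$ for which $f+c\|\cdot-u\|^2$ has a minimizer for some $c>0$ are dense in $X$.*

The terminology is that of [FR]. The norm is *Kadec-Klee* if weak convergence $x_n\to x$, together with $\|x_n\|\to\|x\|$, implies $\|x_n-x\|\to0$. A set is *residual* if it contains a dense $G_\delta$ set. A function is *proper* if it is finite somewhere. Minimizing a proper, bounded below function $g$ is *well-posed* if each sequence with $g(x_n)\to\inf g$ has a norm-cluster point. For lower semicontinuous $g$, such a point is a minimizer. The closed unit ball is $B_X$.

We use the theorems of Hahn-Banach, Baire, Alaoglu and Goldstine, and the weak sequential compactness of balls in reflexive spaces. In the converse direction we also use the Bishop-Phelps theorem [BPh]: *the norm-attaining functionals on a Banach space are norm-dense in its dual.*

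Condition (i) enters only through the following fact.

**Lemma.** *Let $X$ be reflexive with Kadec-Klee norm, and let $v_1,v_2,\ldots\in X$ satisfy*
$$\sum_{i=1}^n\|v_i\|^2-\frac1n\Big\|\sum_{i=1}^n v_i\Big\|^2\le1\quad\text{for every } n\in\mathbb N .$$
*Then $(v_i)$ has a norm-cluster point.*

*Proof.* For $\xi\in X^*$ put
$$d_i(\xi)=\|v_i\|^2-2\xi(v_i)+\|\xi\|^2\ \ge\ (\|v_i\|-\|\xi\|)^2 .$$
The sets $K_n=\{\xi;\ d_1(\xi)+\dots+d_n(\xi)\le1\}$ are bounded, weak\* closed, and decreasing in $n$. They are also nonempty. Indeed, let $m=\frac1n(v_1+\dots+v_n)$ and choose $\xi$ with $\|\xi\|=\|m\|$ and $\xi(m)=\|m\|^2$. Then $\sum_{i\le n}d_i(\xi)=\sum_{i\le n}\|v_i\|^2-n\|m\|^2\le1$.

By compactness some $\xi$ lies in every $K_n$. For this $\xi$ we have $d_i(\xi)\to0$, so $\|v_i\|\to\|\xi\|$ and $\xi(v_i)\to\|\xi\|^2$. A subsequence of $(v_i)$ converges weakly to some $v$. Then $\|v\|\le\|\xi\|$ and $\xi(v)=\|\xi\|^2$, whence $\|v\|=\|\xi\|$. By the Kadec-Klee property, the subsequence converges in norm. ∎

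**Proof of Theorem 1.**

**(i) implies (ii), (ii'), (iii) and (iii').** We treat both classes of functions at once, assuming only that $f$ is proper, lower semicontinuous, and
$$f\ge-b(1+\|\cdot\|)\quad\text{for some } b\ge0. \tag{1}$$

`Step 1.` *Notation.* Give $X\times\mathbb R$ the norm $\|u\|+|t|$ and let $H=X\times(0,+\infty)$. The function $q(u,t)=\|u\|^2/t$ is positively homogeneous on $H$, and it is subadditive because $\|\cdot\|^2$ is convex. For $p=(u,t)\in H$ and $\delta>0$ put
$$F_p(x)=f(x)+q(u-x,t),\qquad e(p)=\inf F_p,\qquad A(p,\delta)=\{x;\ F_p(x)<e(p)+\delta\}.$$
Subadditivity gives
$$F_{p+h}\le F_p+q(h),\quad\text{and so}\quad e(p+h)\le e(p)+q(h),\qquad p,h\in H. \tag{2}$$
Call $v=(u-x)/t$ the *velocity* of $x$ at $p$. Since $u-sv-x=(t-s)v$, we have
$$F_{p-s(v,1)}(x)=F_p(x)-s\|v\|^2,\qquad 0<s<t. \tag{3}$$

Let $p$ range over a small neighborhood of a point of $H$. For a fixed $z$ with $f(z)<+\infty$, the values $F_p(z)$ are bounded. By (1), $F_p$ is bounded below, and $F_p(x)\to+\infty$ as $\|x\|\to\infty$, uniformly in $p$. Thus $e$ is finite, and

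(B) *the points of $A(p,1)$ and their velocities are bounded, locally uniformly in $p\in H$.*

For $\varepsilon>0$, let $G_\varepsilon$ be the set of those $p\in H$ for which some $A(p,\delta)$, $0<\delta\le1$, is covered by finitely many closed balls of radius $\varepsilon$.

`Step 2.` *$G_\varepsilon$ is open.* Let $p_0\in G_\varepsilon$, with the corresponding $\delta$. By (B), one bounded set $Z$ contains $A(p,1)$ for all $p$ near $p_0$. For $p$ close enough to $p_0$, the quadratic terms of $F_p$ and $F_{p_0}$ differ by at most $\delta/4$ on $Z$. Then $e(p)\le e(p_0)+\delta/4$, and therefore $A(p,\delta/2)\subset A(p_0,\delta)$. Hence $p\in G_\varepsilon$.

`Step 3.` *$G_\varepsilon$ is dense in $H$.* Suppose that an open ball $U\subset H$ misses $G_\varepsilon$. By (B), after shrinking $U$, there is $K>0$ such that, for every $p=(u,t)\in U$, we have $t\le K$ and the velocities of all points of $A(p,1)$ have norm at most $K$.

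We construct $v_1,v_2,\ldots\in X$, with mutual distances greater than $\varepsilon/K$, such that for each $n\ge0$ there are $p\in U$ and $s>0$, depending on $n$, with
$$p+sh_n\in U\quad\text{and}\quad e(p+sh_n)-e(p)>s\,\sigma_n, \tag{4}$$
where
$$h_n=(v_1+\dots+v_n,\ n),\qquad \sigma_n=\|v_1\|^2+\dots+\|v_n\|^2-1 .$$
For $n=0$ this is trivial, since $h_0=0$ and $\sigma_0=-1$.

Assume (4) for some $n$. Cut the segment $[p,p+sh_n]$ into $N$ equal parts. The increments of $e$ add up, so one of the parts satisfies (4), with its initial point in place of $p$ and $s/N$ in place of $s$. The original segment is a compact subset of $U$. Taking $N$ large, we may therefore assume in addition to (4) that
$$p-s(v,1)\in U\quad\text{whenever}\quad\|v\|\le K .$$

Write $p=(u,t)$ and choose $\delta\in(0,1]$ with $e(p+sh_n)-e(p)>s\sigma_n+\delta$. As $p\notin G_\varepsilon$, there is $x\in A(p,\delta)$ with $\|x-(u-tv_i)\|>\varepsilon$ for all $i\le n$. Let $v_{n+1}$ be the velocity of $x$ at $p$. Then $\|v_{n+1}-v_i\|>\varepsilon/t\ge\varepsilon/K$ for $i\le n$. The point $p'=p-s(v_{n+1},1)$ lies in $U$. In particular $s<t$, and (3) gives
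$$e(p')<e(p)+\delta-s\|v_{n+1}\|^2 .$$
Since $p'+sh_{n+1}=p+sh_n\in U$, we obtain
$$e(p'+sh_{n+1})-e(p')>e(p+sh_n)-e(p)-\delta+s\|v_{n+1}\|^2>s\,\sigma_{n+1}.$$
This is (4) for $n+1$, and the construction is complete.

Now (2) and (4) yield $q(h_n)>\sigma_n$ for every $n\ge1$, which gives the hypothesis of the Lemma. So the separated sequence $(v_i)$ has a norm-cluster point, a contradiction.

`Step 4.` *Conclusion.* By Baire's theorem, $W=\bigcap_k G_{1/k}$ is a dense $G_\delta$ subset of $H$. If $p\in W$, every minimizing sequence of $F_p$ is totally bounded, so minimizing $F_p$ is well-posed.

Fix $t>0$. We claim that the $G_\delta$ set $W_t=\{u;\ (u,t)\in W\}$ is dense in $X$. Given $u_0\in X$, take $p=(u,t+s)\in W$ close to $(u_0,t)$, with $s>0$. Let $x$ minimize $F_p$, let $v$ be its velocity at $p$, and put $p'=p-s(v,1)=(u-sv,t)$. By (2), $F_{p'}\ge F_p-s\|v\|^2$, and by (3) equality holds at $x$. Hence $e(p')=e(p)-s\|v\|^2$, and $A(p',\delta)\subset A(p,\delta)$ for all $\delta>0$. Thus $u-sv\in W_t$. By (B), $u-sv\to u_0$ as $p\to(u_0,t)$, which proves the claim.

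The density of $W_1$ gives (iii) and (iii'). For (ii) and (ii'), let $\Omega$ be the intersection of the sets $W_t$ over all rational $t>0$; it is residual. For $u\in\Omega$, take $a_u=+\infty$ and $R_u=\{c>0;\ (u,1/c)\in W\}$. This is a $G_\delta$ set containing all positive rationals, so it is residual. ∎

**If (i) fails, then so do (ii), (ii'), (iii) and (iii').**

`Step 5.` *There are $\varepsilon\in(0,2)$, $\xi\in X^*$ with $\|\xi\|=1$, and $y_1,y_2,\ldots\in B_X$ such that, for every $n$,*
$$\xi(y_n)>1-\tfrac1n\quad\text{and}\quad\|y_n-y_i\|>\varepsilon\ \text{ for all } i<n. \tag{5}$$

Suppose first that $X$ is not reflexive. The Bishop-Phelps theorem, applied to $X^*$, provides $z\in X^{**}\setminus X$ and $\xi\in X^*$ with $z(\xi)=\|z\|=\|\xi\|=1$. Take $0<\varepsilon<\operatorname{dist}(z,X)$. Once $y_1,\dots,y_{n-1}$ are chosen, the conditions (5) on $y_n$ define a weak\* neighborhood of $z$. It meets $B_X$ by Goldstine's theorem.

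Suppose next that the norm is not Kadec-Klee. After normalizing and passing to a subsequence, we have $\varepsilon\in(0,2)$ and unit vectors $z_j$ converging weakly to a unit vector $z$, with $\|z_j-z\|>\varepsilon$ for all $j$. Take $\xi$ with $\xi(z)=\|\xi\|=1$. Once $y_1,\dots,y_{n-1}$ are chosen among the $z_j$, the conditions (5) define a weak neighborhood of $z$. It contains some $z_j$, which we take as $y_n$.

`Step 6.` *The counterexamples.* Put
$$M=\bigcup_{n=1}^\infty\big\{x\in X;\ \|x-y_n\|\le\tfrac\varepsilon3,\ \ \xi(x)\ge1+\tfrac1n\big\}.$$
The pieces are closed and at least $\varepsilon/3$ apart, so $M$ is closed. Fix $u$ with $\|u\|<\varepsilon/6$, and let
$$x_n=u+\lambda_ny_n,\qquad\text{where}\quad\lambda_n=\frac{1+\frac1n-\xi(u)}{\xi(y_n)}\longrightarrow1-\xi(u).$$
Then $\xi(x_n)=1+\frac1n$ and $\limsup\|x_n-y_n\|\le2\|u\|<\varepsilon/3$, so $x_n\in M$ for large $n$. Hence $M\neq\emptyset$ and $\operatorname{dist}(u,M)\le1-\xi(u)$. But every $y\in M$ satisfies $\|y-u\|\ge\xi(y-u)>1-\xi(u)$. Thus no point $u$ of the ball $\|u\|<\varepsilon/6$ has a nearest point in $M$. The function equal to $0$ on $M$ and to $+\infty$ elsewhere therefore violates (ii') and (iii').

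Finally, consider the Lipschitz function $f=5\operatorname{dist}(\cdot,M)$. Let $\|u\|<\varepsilon/6$ and $0<c\le1$, and note that $\|y-u\|\le2$ for $y\in M$. If $x\notin M$, pick $y\in M$ with $4\|y-x\|<f(x)$. Then
$$c\|y-u\|^2-c\|x-u\|^2\le2c\|y-u\|\,\|y-x\|<f(x)-f(y),$$
so $x$ does not minimize $f+c\|\cdot-u\|^2$. A minimizer in $M$ would be a nearest point to $u$, so there is no minimizer at all. This violates (ii) and (iii), and Theorem 1 is proved. ∎

## 2. Concluding remarks and results

We record what else the argument gives and how it relates to earlier work.

**Remark 1.** Assume (i), and let $f$ be proper, lower semicontinuous and satisfy (1). Step 4 shows that, for each prescribed $c>0$, minimizing $f+c\|\cdot-u\|^2$ is well-posed for residually many $u$. In particular, the value $c=1$, discussed in [FR, Remark 6], costs neither residuality nor well-posedness. Also, one can always take $a_u=+\infty$ in (ii'). If $f$ is $0$ on a nonempty closed set and $+\infty$ elsewhere, we recover Lau's theorem.

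We claim no priority for these statements. Generic attainment with a fixed kernel is studied, under various assumptions, in [F], [PLY], [CF] and [CJTZ].

**Remark 2.** (*Relations with earlier proofs*) The proof in [FR] invokes Lau's theorem, the Kuratowski-Ulam theorem, James' theorem and a lemma from [BF]. It must also transport minimizing sequences and the parameter $c$ between $X$ and $X\times\mathbb R$. A more direct proof of (i)⇒(ii) is due to Fabian [F]. We know it only from [FR, Remark 1], according to which it follows Lau's technique. In the approach of [L] and [BF], the hard point is to find a functional that almost norms the directions to all almost nearest points, and smooth renorming and a variational principle serve this purpose. Here the functional is supplied by the Lemma, from weak\* compactness alone.

**Remark 3.** (*Sources of the ideas*) We have not found the induction of Step 3, or its combination with the Lemma, in the literature. The other ingredients are classical.

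- The function $e$ is given by the Hopf-Lax formula, and (2) is one half of its semigroup property.
- Sliding the center toward a nearest or almost nearest point goes back to Stečkin [S].
- Describing well-posedness by small covers of sublevel sets is due to Furi and Vignoli [FV].
- Passing to a short segment of large slope and then perturbing its direction is familiar from the differentiability theory of Lipschitz functions; see [LPT].
- The end of the proof of the Lemma, together with Step 5, reproves a known description of (i): every maximizing sequence in $B_X$ of a nonzero functional has a norm-cluster point; see [Si].
- The set $M$ is a variant of Konjagin's example [K], [BF]. Penalizing by a multiple of the distance to such a set is taken from [FR].

**Remark 4.** Steps 1–4 make little use of the particular form of the parabola. They show that, for a large class of convex kernels, the principle holds as soon as it holds for linear functions.

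**Theorem 2.** *Let $X$ be a real Banach space. Let $\varphi:X\to\mathbb R$ be convex and bounded on bounded sets, with $\varphi(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Assume that minimizing $\varphi-\xi$ is well-posed for every $\xi\in X^*$. Then, for every proper lower semicontinuous $f:X\to(-\infty,+\infty]$ satisfying (1), minimizing $f+\varphi(u-\cdot)$ is well-posed for residually many $u\in X$.*

*Proof.* In Steps 1–4 put $q(u,t)=t\varphi(u/t)$, and write $\varphi(v)$ for the squared norm of each velocity $v$. Convexity gives (2), and (3) is the same computation. The growth of $\varphi$ gives (B). Step 2 holds because $\varphi$ is Lipschitz on bounded sets. Step 3 then produces a separated sequence $(v_i)$ whose means $m_n=\frac1n(v_1+\dots+v_n)$ satisfy $\sum_{i\le n}\varphi(v_i)-n\varphi(m_n)\le1$.

In the proof of the Lemma, use
$$d_i(\xi)=(\varphi-\xi)(v_i)-\inf(\varphi-\xi)\ge0 .$$
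These functions are weak\* lower semicontinuous, and $d_1(\xi)\ge\|\xi\|+\varphi(v_1)-\sup\varphi(v_1+B_X)$. So the sets $K_n$ are again weak\* compact and decreasing. Moreover, $K_n$ contains any subgradient of $\varphi$ at $m_n$. For $\xi\in\bigcap_nK_n$, the sequence $(v_i)$ is minimizing for $\varphi-\xi$. It thus has a norm-cluster point, a contradiction. Step 4 now shows that $W_1$ is the required residual set. ∎
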